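# Derivations of Bounded Length Determine Simple External Contextual Grammars of Any Dimension with Any Number of Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group the derivations of a simple external contextual grammar by how often each context is used, and keep only the multiset of strings derived in each group. We prove that the groups with at most 38 derivation steps determine all the others, whatever the dimension, the number of contexts and the alphabet. An equivalent grammar can be computed from these groups in polynomial time. This gives two stochastic finite learners that need no bound on the dimension. The first is given a lower bound $\mu$ on the rule probabilities and assumes that the letter counts of a string with a short derivation reveal how often each context was used. It is polynomial in $1/\mu$ and in the size of the data, with an absolute exponent. The second exists for almost every fixed vector of rule probabilities and learns all grammars with these probabilities, however ambiguous.

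## 1 Introduction

A learner that identifies a language in the limit from positive data [5] is eventually right, but it cannot say when. *Stochastic finite (SF) learning* [13] asks for more. The examples are drawn at random, and the learner must stop with a hypothesis that is exactly correct with high probability. Since long derivations are rare, efficient SF learning of grammars depends on how much the short derivations say about the long ones.

*Simple external contextual grammars* (SECGs) express multiple agreement, crossed agreement and duplication, the constructions that motivate mild context-sensitivity [8]. Such a grammar has a dimension $q$ and a number $s$ of contexts. Learning in the limit with these parameters bounded is studied in [1, 12].

Case, Yoshinaka and Zeugmann [3] gave an SF learner for $s=1$. It waits for a derivation whose length grows with the grammar, and therefore needs exponentially many examples. They obtained a polynomial learner for $q=s=1$ by observing that the three shortest strings then determine the language. They asked whether polynomial learning is possible for $q\ge2$. They also left open the case of several contexts, where no explicit set of sufficient examples was available.

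We show that an absolute bound on the derivation length is enough for all $q$ and $s$. Suppose that, for every multiset of at most 38 contexts, we are told which strings it produces and with what multiplicities. We are not told which order of the contexts produces which string. From this information we compute an equivalent grammar in polynomial time (Theorem 1). No restriction is placed on the grammar. The multiplicities are indispensable: without them no absolute bound exists (Example 3). A random sample carries such information, whereas an arbitrary text does not.

The closest earlier work on words concerns the equations
$$x_0u_1^kx_1\cdots u_m^kx_m=y_0v_1^ky_1\cdots v_n^ky_n,$$
which correspond to a single context. Kortelainen [9] and Saarela [15] bound the number of exponents $k$ that must be tested linearly in $m+n$. Constant bounds for special forms are proved by Holub and Kortelainen [7] and by Saarela [14]. We need a constant bound for the general form as a first step, and prove one by adapting Saarela's idea of examining the maxima of a height function along a word. Several contexts bring further difficulties. There are many exponents, contexts need not commute, and the order of the contexts cannot in general be recovered from the strings.

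Section 3 proves the reconstruction theorem, and Section 4 derives two learners from it. The first (Theorem 2) is given a lower bound on the rule probabilities and handles *separated* grammars. These include all grammars with one context and all grammars whose contexts have linearly independent Parikh vectors. Neither $q$ nor $s$ occurs in the exponent of its running time. The second (Theorem 3) handles arbitrary SECGs, provided that the context probabilities are fixed in advance and algebraically independent.

## 2 Preliminaries

We write $\lambda$ for the empty word, $w^R$ for the reversal of $w$, and $x\wedge y$ for the longest common prefix of $x$ and $y$. The Parikh vector $\Psi(x)$ counts the occurrences of each letter in $x$. *Position* $t$ of a word is the boundary after its first $t$ letters, and the letter at that position is the one following the boundary. A nonempty word is *primitive* if it is not a proper power. We use three standard facts [10].

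- **(W1)** Two nonempty words commute if and only if they are powers of the same primitive word.
- **(W2)** If $x$ and $y$ do not commute, then $x^\omega\wedge y^\omega=xy\wedge yx$, and this word is shorter than $xy$.
- **(W3)** If $p,u$ are primitive and $xu^\omega=p^\omega$, then $xu=px$.

**Definition 1.** A *$(q,s)$-SECG* $G$ over $\Sigma$ has a base $\langle v_1,\dots,v_q\rangle$ of words and a set $\Gamma$ of $s$ names. Each $c\in\Gamma$ names a context $\langle l_1(c)\Box r_1(c),\dots,l_q(c)\Box r_q(c)\rangle$ that contains at least one letter. Extend $l_i$ and $r_i$ to morphisms $\Gamma^*\to\Sigma^*$. A *derivation* is a word $w\in\Gamma^*$, and its *yield* is
$$F_G(w)=l_1(w)\,v_1\,r_1(w^R)\cdots l_q(w)\,v_q\,r_q(w^R).$$
The language of $G$ is $\mathrm L(G)=F_G(\Gamma^*)$.

**Definition 2.** The *bag* of a derivation is the vector $\kappa\in\mathbb N^\Gamma$ that counts its names. Its size is $|\kappa|=\sum_c\kappa_c$, and $e_c$ denotes the bag of $c$. For a yield map $F$, let $F[\kappa]$ be the multiset of the words $F(w)$, where $w$ ranges over the derivations with bag $\kappa$. The *$n$-table* of $F$ lists the pairs $(\kappa,F[\kappa])$ with $|\kappa|\le n$. Two grammars over $\Gamma$ are *equivalent* if their multisets agree for every bag.

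**Definition 3.** A *probabilistic SECG* also has *rule probabilities* $\pi_c>0$ for $c\in\Gamma$, and $\pi_0=1-\sum_c\pi_c>0$. A derivation with bag $\kappa$ has probability $\pi_0\pi^\kappa$, where $\pi^\kappa=\prod_c\pi_c^{\kappa_c}$. Examples are the yields of independent random derivations.

An algorithm *SF learns* a class of such grammars if, for every target in the class and every given $\delta\in(0,1)$, it stops and, with probability at least $1-\delta$, outputs a grammar for the target language. It *PSF learns* the class if, moreover, the expected number of examples is polynomial in $1/\delta$ and the size of the target, and the running time is polynomial in the total size of the examples.

For $s=1$ this is the setting of [3]. Equivalent grammars generate the same language, and the same distribution for every choice of rule probabilities.

**Example 1.** With the base $\langle\lambda,\lambda\rangle$:

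- the context $\langle a\Box b,c\Box\rangle$ generates $\{a^nb^nc^n\mid n\ge0\}$;
- the contexts $\langle a\Box,c\Box\rangle$ and $\langle\Box b,\Box d\rangle$ generate $\{a^mb^nc^md^n\mid m,n\ge0\}$;
- the contexts $\langle x\Box,x\Box\rangle$ for $x\in\Sigma$ generate $\{ww\mid w\in\Sigma^*\}$.

In each case the Parikh vectors of the contexts are linearly independent.

## 3 Recovering a grammar from its short derivations

A yield map is a product of letters and of maps $h(w)$ or $h(w^R)$, where $h$ is a morphism. Conversely, such a product in which every name contributes a letter is the yield map of an SECG, with one component for each factor.

A *loop* is a map $\kappa\mapsto u^{\kappa_c}$ with $u$ primitive. We call $\kappa_c$ its *counter*. A *loop product* is a product of letters and loops, which are its *factors*. A loop *divides* a loop product $B$ if $B$ equals, as a function, that loop followed by a loop product.

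If the images of a morphism $h$ commute pairwise, then $h(w)$ and $h(w^R)$ are loop products by (W1). Otherwise we call $h(w)$ a *forward track* and $h(w^R)$ a *backward track*. Every yield map therefore has the form
$$F=B_0T_1B_1\cdots T_rB_r, \tag{1}$$
with loop products $B_j$ and tracks $T_j$. We first treat loop products, then locate the tracks, and finally choose their directions.

### 3.1 Loop products with one counter

In this subsection the only counter is called $k$.

**Lemma 1.** *Let $p$ be primitive, and let $P$ be a loop product whose first factor is a loop $u_1^k$ with $|u_1|<|p|$. There is no $k_0\ge3$ such that $P(k_0)$, $P(k_0+1)$ and $P(k_0+2)$ all begin with $p^5$.*

*Proof.* Suppose that there is such a $k_0$. By (W2), $(k_0+2)|u_1|<|p|+|u_1|$. Put $k=k_0+n$ and rewrite every loop $u^k$ as $u^{k_0-1}\cdot u^n\cdot u$, spelling out the constant parts as letters. The *span* of the new loop $u^n$ consists of the loop and one adjacent copy of $u$ on each side.

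Take the shortest initial part of this product whose length at $n=1$ is at least $2|p|$. If it contains a loop without the whole following copy of $u$, complete that copy. At $n=1$, every loop in this part starts before position $2|p|$ and is preceded by $u^2$. Hence $|u|<|p|$, and the part has length less than $4|p|$. Each loop comes with at least three constant copies, so at $n=2$ the length is less than $5|p|$.

Prepend the letters of $p$ and call the result $Q$. The words $Q(0),Q(1),Q(2)$, which we call *rows*, are prefixes of $p^\omega$. Row 1 has length at least $3|p|$, and its first loop lies strictly between positions $|p|$ and $2|p|$.

A *cut* is a boundary of a factor of $Q$. It has a position $t(n)$ in row $n$, and
$$t(0)+t(2)=2t(1). \tag{2}$$
Positions in a span are described by their *offsets* $0,\dots,(n+2)|u|$ from its beginning.

Let $Y\subseteq\mathbb N$ be a nonempty union of residue classes modulo $|p|$. Its elements are called *marks*. A loop $u^n$ is *hit* if, in row 1, its span has a mark at an offset in $[|u|,2|u|]$. Call $Y$ *good* if the following two conditions hold.

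- **(a)** For every cut, $t(1)\in Y$ implies $t(0),t(2)\in Y$.
- **(b)** For every hit loop $u^n$ there is a set $R$ of residues modulo $|u|$ with the following property. In row 1, the marked offsets of the span are exactly those with residue in $R$. In row 2, all offsets with residue in $R$ are marked.

In (b), the offsets with residue in $R$ are marked in row 0 as well, by (a). The set $\mathbb N$ is good, so we can fix a minimal good set $Y$.

A *block* is the part of $p^\omega$ between two consecutive marks. Let $x$ be the word spelled by a shortest block. By minimality of $|x|$, an occurrence of $x$ with both ends marked is a block. For $t\in Y$, let $N(t)$ count the blocks that spell $x$ and end at or before $t$. We claim that every cut marked in row 1 satisfies
$$N(t(0))+N(t(2))\ge2N(t(1)). \tag{3}$$
The first such cut lies in the prepended copy of $p$, where all rows agree. Now consider the stretch between two consecutive such cuts.

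*Case 1: the stretch contains no hit loop.* In row 1 it is then a single block. If this block does not spell $x$, the right side of (3) does not increase. Suppose that it spells $x$. Then the stretch contains no loop at all. Otherwise it would also contain the letter before the loop, since the loop is not hit. In row 0 it would thus be nonempty and shorter than $x$, with both ends marked, which is impossible. So the stretch is a block spelling $x$ in all three rows.

*Case 2: the stretch contains a hit loop $u^n$.* By (b), both cuts lie in its span. Their offsets in row $n$ have the form $\sigma$ and $\tau+n|u|$. Cut $u^\omega$ at the offsets with residue in $R$, and let $\nu$ be the number of pieces per period that spell $x$. Between $\sigma$ and $\tau+n|u|$ there are $\nu_0+n\nu$ such pieces, for some constant $\nu_0$. Along the stretch, $N$ increases by exactly this amount in row 1 and by at least this amount in rows 0 and 2.

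Both cases preserve (3), which proves the claim.

Choose $\rho>0$ so that the height $\eta(t)=N(t)-\rho t$ has period $|p|$ on $Y$. Let $Y'\subseteq Y$ be the set where $\eta$ is maximal. By (2) and (3), $Y'$ satisfies (a).

To check (b), suppose that $Y'$ hits a loop $u^n$. Then $Y$ hits it too. Between two marks of its span at distance $|u|$, the height changes by exactly $\nu-\rho|u|$ in row 1, and by at least this amount in row 2. In row 1 the maximum is attained at an offset from which we can move by $|u|$ in both directions. Hence $\nu-\rho|u|=0$, and in row 1 the set $Y'$ is described on the span by a set $R'$ of residues. In row 2, the offsets below $|u|$ with residue in $R'$ belong to $Y'$ by (a). Steps of length $|u|$ do not lower the height, so all offsets with residue in $R'$ belong to $Y'$.

Thus $Y'$ is good, and $Y'=Y$ by minimality. A block different from $x$ would lower the height, so all blocks spell $x$. Since $p$ is primitive, $|x|=|p|$. No loop is hit, because (b) would give two marks at distance $|u|<|p|$. The two marks around the first loop in row 1 therefore bound a stretch that spells $x$ and contains a loop. This was excluded in Case 1. ∎

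**Lemma 2.** *Two loop products with one counter that agree for $k=3,\dots,17$ agree for all $k\ge0$.*

*Proof.* Let $p$ be primitive, let $P$ be a loop product not divisible by $p^k$, and put $\ell(k)=|P(k)\wedge p^\omega|$. We first show that there is a number $b$ with the following property:

$(*)$ $\ell(k)\ge b$ for all $k\ge3$, and no three consecutive values $k\ge3$ satisfy $\ell(k)\ge b+5|p|$.

This is clear if $\ell$ is constant for $k\ge3$. So we may assume that $P=xu^kP_1$, where $x$ is a constant prefix of $p^\omega$. Write $p^\omega=x\tilde p^{\,\omega}$, with $\tilde p$ a conjugate of $p$. Then $u\ne\tilde p$, since otherwise $P=p^kxP_1$. If $|u|\ge|p|$, then $u^2$ is not a prefix of $\tilde p^{\,\omega}$ by (W2), and $\ell$ is constant for $k\ge2$. If $|u|<|p|$, Lemma 1 gives $(*)$ with $b=|x|$.

Now let $P$ and $P'$ agree for $k=3,\dots,17$. We use induction on $|P(1)|$. If one product is empty, so is the other. If both begin with a letter, cancel it. Otherwise we may assume that $P$ begins with a loop $p^k$. If this loop divides $P'$, cancel it.

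In the remaining case write $P=p^{mk}P_1$, where $m\ge1$ and $p^k$ does not divide $P_1$. Let $\ell_1,b_1$ and $\ell',b'$ be given by $(*)$ for $P_1$ and $P'$. Put $D(k)=mk|p|+b_1-b'$. For $3\le k\le17$ we have
$$\ell'(k)-b'=D(k)+\ell_1(k)-b_1 .$$
If $D(10)\ge0$, then $\ell'(k)\ge b'+5|p|$ for $k=15,16,17$. If $D(10)<0$, then $\ell_1(k)\ge b_1+5|p|$ for $k=3,4,5$. Both contradict $(*)$. ∎

### 3.2 Loop products with many counters

Let $K$ be the set of bags with at most two nonzero entries, each at most 17.

**Lemma 3.**

1. *Given $f\colon K\to\Sigma^*$, one can find in polynomial time a loop product that agrees with $f$, or report that none exists.*
2. *Let all entries of a bag $\kappa^0$ be at most 2. Two loop products that agree on $\kappa^0+K$ agree everywhere.*

*Proof.* First consider at most two counters $\kappa_c,\kappa_d$. Applying Lemma 2 to one counter after the other shows that agreement on $K$ implies agreement everywhere.

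In this case, fitting $f$ is a reachability problem. A node is a triple $(t_0,t_c,t_d)$ of natural numbers bounded by the longest length in $f$. It stands for the position $t_0+t_c\kappa_c+t_d\kappa_d$ in each word $f(\kappa)$. An edge is a letter or a loop that can be read from all these positions. The word repeated by a loop must occur in $f(e_c)$ or $f(e_d)$, so the graph has polynomial size. The products that fit $f$ are the paths from the beginnings of the words to their ends.

Now allow any number of counters. We claim that $p^{\kappa_c}$ divides a loop product $B$ if, for every $d\in\Gamma$, it divides the restriction of $B$ to the bags supported on $\{c,d\}$. The converse is obvious.

Write $B=Q\,u^{\kappa_c}B'$, where $Q$ does not use $\kappa_c$. Letting $\kappa_c$ tend to infinity gives $Q(0)u^\omega=p^\omega$, and $Q(ne_d)u^\omega=p^\omega$ for all $d\neq c$ and all $n$. Consider a loop $y^{\kappa_d}$ of $Q$, and let $x$ be the product of the letter factors before it. We show that $xy=px$, by induction along the loops with counter $\kappa_d$. In $Q(ne_d)$, the earlier ones can be moved to the front, where they become powers of $p$. Hence $xy^n$ is a prefix of $p^\omega$ for all $n$, and (W3) gives $xy=px$.

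All loops of $Q$ can now be moved to the front, so $Q(\kappa)\in p^*Q(0)$ for every $\kappa$. Since $Q(0)u=pQ(0)$ by (W3), we get $B=p^{\kappa_c}QB'$. This proves the claim.

The algorithm removes one factor at a time. For each $c$ and each primitive prefix $p$ of $f(e_c)$, it tests the following for every $d$: on the bags of $K$ supported on $\{c,d\}$, the prefix $p^{\kappa_c}$ can be removed from $f(\kappa)$, and the remainders can be fitted by a loop product. If some loop passes, the algorithm outputs it and removes it from $f$. Otherwise it outputs the first letter of $f(0)$ and removes that letter from all words. It stops when all words are empty, and reports failure if a removal is impossible.

Every round shortens $f$, so the time is polynomial, and a completed output fits $f$. Suppose that $f$ is the restriction of a loop product $B$. By the two-counter case and the claim, a loop passes exactly when it divides $B$. If none passes, then $B$ is empty or begins with a letter. So the algorithm never fails, and its output equals $B$ on *all* bags. This proves part 1. Since the output depends only on $f$, it also proves part 2 for $\kappa^0=0$.

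In general, apply this to the loop products $\kappa\mapsto B(\kappa^0+\kappa)$. The two given products then agree whenever all counters are at least 2. Lemma 2, applied to one counter at a time, extends the agreement to all bags. ∎

### 3.3 Locating the tracks

Fix a representation (1), and let $h_j$ be the morphism of $T_j$. In every word of $F[\kappa]$, this track occupies the interval
$$\text{from}\quad o_j+\sum_c\alpha_j(c)\kappa_c\quad\text{to}\quad o_j+\sum_c\beta_j(c)\kappa_c .$$
Here $o_j$ and $\alpha_j(c)$ are natural numbers, and $\beta_j(c)=\alpha_j(c)+|h_j(c)|$. For $j<r$ we have $\beta_j(c)\le\alpha_{j+1}(c)$.

The *support* of the track is $S_j=\{c\mid h_j(c)\ne\lambda\}$. Its *edges* are the pairs $\{a,b\}$ with $h_j(ab)\ne h_j(ba)$. By (W1) they form a complete multipartite graph on $S_j$ with at least two parts. In particular, this graph is connected.

We conjugate each morphism into a normal form, as is customary in the study of equality sets [4]. Let $z_j$ be the longest common prefix of the words $h_j(c)^\omega$ for $c\in S_j$. The equations
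$$h_j(c)\,z_j=z_j\,\hat h_j(c)$$
define a morphism $\hat h_j$ with the same lengths and edges as $h_j$. Put $\theta_j=o_j+|z_j|$, and let $a_j$ be a name with the longest image under $h_j$. By (W2), $|z_j|$ is the minimum of $|h_j(ab)\wedge h_j(ba)|$ over the edges, and $|z_j|<2|h_j(a_j)|$.

**Lemma 4.** *The number $r$ and all $\alpha_j$, $\theta_j$ and $\hat h_j$ can be computed from the 3-table of $F$ in polynomial time.*

*Proof.* *Pairs.* Suppose that $F(ab)$ and $F(ba)$ differ at the positions $\xi_1<\dots<\xi_m$, where $m\ge1$. Each $\xi_i$ lies in a track having the edge $\{a,b\}$. Let $\Delta_j(a,b)$ be the set of those that lie in track $j$. It is nonempty exactly when $\{a,b\}$ is an edge of that track.

The word $F(aba)$ differs from each of $F(baa)$ and $F(aab)$ at exactly $m$ positions. If $\xi_i$ lies in track $j$, the $i$th positions of these two comparisons are
$$\xi_i+\alpha_j(a)\quad\text{and}\quad\xi_i+\beta_j(a). \tag{4}$$
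They come in this order for a forward track and in the opposite order for a backward track.

We can recognize $F(aba)$ among the three words of its bag. Let $h$ be the morphism of the first track having the edge $\{a,b\}$. Let $x$ and $y$ be the letters of $h(ab)$ and $h(ba)$ at their first difference. At the first position where the three words do not all agree, the one containing $h(baa)$ in this track has $y$, and the other two have $x$. At the first position where those two differ, $F(aba)$ is the one that has $y$.

Thus (4) gives, for each $\xi_i$, the numbers $\alpha_j(a)<\beta_j(a)$ of its track. The numbers for $b$ are found in the same way. Different tracks with $a$ in their support have different values $\alpha_j(a)$. We can therefore group the positions $\xi_i$ by track, and match the groups of two pairs that share a name. The edges of each track form a connected graph, so this identifies all tracks. For each track we now know its edges, its support, the sets $\Delta_j$, and $\alpha_j,\beta_j$ on $S_j$. We also know
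$$\theta_j=\min_{\{a,b\}}\bigl(\min\Delta_j(a,b)-\alpha_j(a)-\alpha_j(b)\bigr),$$
where the minimum is over its edges.

*Triples.* To find $\alpha_j(c)$ for $c\notin S_j$, choose an edge $\{a,b\}$ of track $j$ and consider the six words of $F[e_a+e_b+e_c]$. Call a position *variable* if they do not all agree there. Variable positions lie in tracks that have an edge inside $\{a,b,c\}$. Any two of these tracks share a name in their supports, so we know their order.

The six derivations are connected by transpositions of adjacent names. Hence the variable positions of track $i$ form the union of the sets
$$\Delta_i(a',b')+\alpha_i(c')\quad\text{and}\quad\Delta_i(a',b')+\beta_i(c'),$$
where $\{a',b'\}$ ranges over its edges in the triple and $c'$ is the third name.

Process these tracks from left to right. If $S_i$ contains the whole triple, the union is already known. Otherwise there is one edge in the triple, $\alpha_i(c')=\beta_i(c')$, and the union is a single translate of $\Delta_i(a',b')$. It starts at the first variable position not yet accounted for, which determines $\alpha_i(c')$.

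So all $\alpha_j$ are known. The tracks are ordered by the strictly increasing sums $\sum_c\alpha_j(c)$.

*Images.* Let $a=a_j$ and $c\in S_j$. Since $|z_j|<2|h_j(a)|$, the word $h_j(caa)$ begins with $z_j\hat h_j(c)$. So $\hat h_j(c)$ can be read at position $\theta_j+\alpha_j(c)+2\alpha_j(a)$ in any word of $F[e_c+2e_a]$ whose $j$th track spells $h_j(caa)$. If $c=a$ or $\{a,c\}$ is not an edge, every word of this bag qualifies. Otherwise take the word whose comparison with $F(aca)$ gives the shift $\alpha_j(a)$ in (4). ∎

It remains to find the beginnings $o_j$. They need not be unique, because constants can move through a track by conjugation. The same phenomenon occurs for products of morphisms with separate arguments [2]. We show that any choice consistent with the table is correct.

**Lemma 5.** *From the 38-table of $F$ one can compute, in polynomial time, the loop products and the morphisms of a representation (1) of $F$. Only the directions of its tracks remain unspecified.*

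*Proof.* Fix a word $x_\kappa\in F[\kappa]$ for each $|\kappa|\le38$. Suppose that $z$ is a suffix of $z\hat h_j(c)$ for every $c$. Then $h_j^z(c)z=z\hat h_j(c)$ defines a morphism $h_j^z$. Such words $z$ are suffixes of powers of every nonempty $\hat h_j(c)$. They are therefore linearly ordered by the suffix relation. By the mirror image of (W2), they are shorter than $2|h_j(a_j)|$.

Call such a $z$ a *candidate* for track $j$ if $|z|\le\theta_j$ and every $x_\kappa$ contains, starting at position $\theta_j-|z|+\sum_c\alpha_j(c)\kappa_c$, a word $h_j^z(w)$ with $w$ of bag $\kappa$.

Join candidates for consecutive tracks if, in every $x_\kappa$, the first ends no later than the second begins, and a single loop product spells all the words between them. Lemma 3 decides this: fit the words on $K$, and check the result on the other bags. Treat the two ends of the words as tracks $0$ and $r+1$, with one candidate each. The words $z_1,\dots,z_r$ give a path through this layered graph. Compute any path, with candidates $z_j'$, morphisms $h_j'$ and loop products $B_j'$.

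Choose words $y_j,y_j'$, at least one of them empty, with $y_jz_j=y_j'z_j'$. For $j=0$ and $j=r+1$ let both be empty. For $1\le j\le r$ and all $w$ we have
$$y_j\,h_j(w)\,y_j'=y_j'\,h_j'(w)\,y_j . \tag{5}$$

Suppose that $\kappa$ contains $a_j$ at least twice. Then track $j$ is longer than $y_j$ and $y_j'$. If $y_j'=\lambda$, the candidate lies $|y_j|$ letters to the left of the true track. By (5), the candidate begins with $y_j$ and the true track ends with $y_j$. So in $x_\kappa$ the word between the two beginnings is $y_j$, and so is the word between the two ends. If $y_j=\lambda$, the symmetric statement holds with $y_j'$.

Now read $x_\kappa$ from the earlier of the two ends of track $j$ to the later of the two beginnings of track $j+1$. This gives
$$y_j\,B_j(\kappa)\,y_{j+1}'=y_j'\,B_j'(\kappa)\,y_{j+1} \tag{6}$$
for every bag of the table that contains each of $a_j,a_{j+1}$ at least twice. Tracks $0$ and $r+1$ impose no condition. These bags include $\kappa^0+K$ for a bag $\kappa^0$ of size at most 4 with entries at most 2, because $4+2\cdot17=38$. By Lemma 3, equation (6) holds for all bags.

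In the free group on $\Sigma$, put $g_j=(y_j')^{-1}y_j$. Equations (5) and (6) say that
$$h_j'(w)=g_jh_j(w)g_j^{-1},\qquad B_j'=g_jB_jg_{j+1}^{-1}.$$
Give $h_j'$ the direction of $T_j$. The new product then telescopes to $F$. ∎

### 3.4 Choosing the directions

From now on we use the representation computed in Lemma 5. We name a track by its morphism $h$ and write $S_h$ for its support. A morphism is *constant* on a set of names if it maps them all to the same word, possibly $\lambda$. Two tracks are *linked* if neither is constant on the support of the other. The supports of linked tracks intersect.

**Lemma 6.** *If $h$ and $g$ are linked, there is a bag of size at most 3 on which the multisets of the pairs $(h(w),g(w))$ and of the pairs $(h(w^R),g(w))$ differ.*

*Proof.* Suppose that the multisets agree on all these bags. Replacing $w$ by $w^R$ shows that this assumption is symmetric in $h$ and $g$. The bags of size 2 show that the tracks have no common edge.

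Take $a\in S_h\cap S_g$, an edge $\{a,b\}$ of $h$ and an edge $\{a,c\}$ of $g$. Then $h(c)$ commutes with $h(a)$, and $g(b)$ commutes with $g(a)$. If $h(c)$ and $g(b)$ were both nonempty, then $\{b,c\}$ would be a common edge by (W1). By symmetry we may assume that $h(c)=\lambda$.

Keep $c$ fixed, and let $\{a,b\}$ now be any edge of $h$ such that $\{a,c\}$ is an edge of $g$. On the bag $e_a+e_b+e_c$, the value of $h$ tells exactly whether $a$ precedes $b$. Our assumption therefore gives an equality of multisets
$$\{g(abc),g(acb),g(cab)\}=\{g(bac),g(bca),g(cba)\}.$$
Since $g(a)$ and $g(b)$ commute, it follows that $g(acb)=g(bca)$. Write $g(a)=p^m$ and $g(b)=p^n$. If $m\ne n$, then $g(c)$ commutes with $p^{|m-n|}$ and hence with $g(a)$, a contradiction. So $g(b)=g(a)$, and $\{b,c\}$ is again an edge of $g$.

The edges of $h$ connect $S_h$, so $g$ is constant on $S_h$. Thus the tracks are not linked. ∎

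**Lemma 7.** *For any choice of directions, reversing all tracks in one connected component of the linkage graph gives an equivalent grammar.*

*Proof.* Let $C$ be a component and $M$ the union of its supports. Consider a track $g\notin C$. If $g$ is constant on $S_h$ for every $h\in C$, then it is constant on $M$, because linked supports intersect. Otherwise there is an $h\in C$ such that $g$ is not constant on $S_h$. Then the two supports intersect, and $h$ is constant on $S_g$ with a nonempty value. Since $h$ is not constant on its own support, $S_g\subsetneq S_h$.

Hence every track is either supported in $M$ or constant on $M$, and no track is both. Let $I$ be the set of tracks supported in $M$. In a derivation, reverse the subsequence of names from $M$ and leave the other names in place. This is a bijection on the derivations of each bag. It reverses the tracks in $I$ and leaves all other factors unchanged. So reversing $I$ preserves equivalence.

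No track in $I$ is linked to one outside $I$, so $I$ is a union of components. By the first paragraph, every track of $I$ with support of maximal size belongs to $C$. Consequently no other component in $I$ can have the same union of supports $M$, since that component would contain these tracks too. By induction on $|M|$, we can reverse the other components in $I$ back, one at a time. ∎

We can now finish the reconstruction. For each linked pair, cut the two tracks out of the words of the 3-table. The resulting multisets of pairs depend only on whether the two directions are equal or opposite, and Lemma 6 tells us which is the case. Choose directions that satisfy all these constraints. They differ from the true directions by reversing whole components, which is harmless by Lemma 7. We have proved the following.

**Theorem 1.** *There is a polynomial-time algorithm that, given the 38-table of any SECG, outputs an equivalent SECG. In particular, two SECGs with the same 38-table are equivalent, whatever their dimensions and their number of contexts.*

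If the yields of the individual derivations are known, then the yield of $ab$, for an edge $\{a,b\}$ of a track, reveals the direction of that track. Lemma 5 therefore also gives a test set for products of morphisms.

**Corollary 1.** *Let $F$ and $F'$ be products of arbitrarily many constant words and maps $h(w)$ or $h(w^R)$, where the $h$ are morphisms on $\Gamma^*$. If $F(w)=F'(w)$ whenever $|w|\le38$, then $F=F'$.*

The next two examples show the limits of Theorem 1.

**Example 2.** Let $u=ababa$ and $H(k)=(ab)^ka^k(ba)^k$. Then $H(k)=u^k$ for $k\le2$, an identity of a well-known kind [6]. For $k\ge3$, the word $H(k)$ contains $aaa$ and is not a power of $u$. Hence the three shortest strings do not determine a $(2,1)$-SEC language, and the strengthening considered in [3] fails. Moreover, $u^kH(k)u^3$ and $u^3H(k)u^k$ agree exactly for $k\le3$. So the constant in Theorem 1 cannot be less than 4.

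**Example 3.** Let $s\ge3$ and $\Gamma=\Sigma=\mathbb Z/s\mathbb Z$. Let $h_j$ erase all letters except $j$ and $j+1$. Compare
$$h_0(w)h_1(w)\cdots h_{s-1}(w)\quad\text{and}\quad h_0(w^R)h_1(w)\cdots h_{s-1}(w).$$
If a bag omits a name, the pairs $\{j,j+1\}$ inside its support form disjoint paths. Any choice of interleavings for these pairs is realized by some derivation, obtained by inserting the names one after another along each path. So the two grammars have the same *set* of yields for every bag of size less than $s$.

On the bag containing each name once, a yield describes an orientation of the cycle. The second grammar produces the two cyclic orientations, and the first does not. Yields determine their bags, so the languages differ. Thus Theorem 1 fails for every constant if multiplicities are forgotten.

## 4 Stochastic finite learning without a bound on the dimension

A learner sees strings without their bags. We give two ways to obtain the 38-table from such data.

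Both use the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [11]. It says that the empirical distribution function of $m$ independent samples deviates from the true one by more than $t$ with probability at most $2\mathrm e^{-2mt^2}$. Enumerate the strings and apply it with $t=\varepsilon/2$. Do the same for the Parikh vectors. It follows that after
$$m=\lceil2\varepsilon^{-2}\ln(4/\delta)\rceil \tag{7}$$
examples, with probability at least $1-\delta$, every string and every Parikh vector has an observed frequency within $\varepsilon$ of its probability. We assume this event below.

### 4.1 Separated grammars

Let $\gamma_c$ be the Parikh vector of the context $c$. Call a grammar *separated* if
$$\sum_c\kappa_c\gamma_c=\sum_c\kappa'_c\gamma_c\ \text{ and }\ |\kappa|\le38\quad\text{imply}\quad\kappa=\kappa'.$$
This holds whenever the $\gamma_c$ are linearly independent. In particular, it holds if there is one context, or if each context has a letter of its own. It is also typical for long contexts over any alphabet. If their lengths are independent and uniform on $\{n,\dots,2n\}$, only bags of size at most 76 matter. A union bound then shows that the condition fails with probability at most $(s+1)^{114}/n$.

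Suppose that the target is separated and that all rule probabilities, including $\pi_0$, are at least a given $\mu$. Then $s+1\le1/\mu$. The learner draws the number of examples in (7), with $\varepsilon=\mu^{39}/8$. The shortest example is $F(\lambda)$. Call $\Psi(x)-\Psi(F(\lambda))$ the *vector* of a string $x$.

We claim that the $\gamma_c$ are exactly the nonzero vectors that have observed frequency at least $\mu^2/2$ and are not a sum of two nonzero observed vectors. Each $\gamma_c$ has probability at least $\mu^2$, and by separation it is not such a sum. Conversely, let $\gamma\neq0$ have observed frequency at least $\mu^2/2$ and differ from all $\gamma_c$. Since
$$\Pr(\gamma)=\sum_c\pi_c\Pr(\gamma-\gamma_c),$$
some nonzero vector $\gamma-\gamma_c$ has probability at least $\Pr(\gamma)\ge\mu^2/2-\varepsilon>\varepsilon$. It has therefore been observed, and $\gamma$ is a sum of two nonzero observed vectors. This proves the claim. The $\gamma_c$ are distinct, so the learner can use them as names.

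Next the learner goes through the at most $\mu^{-38}$ bags of size at most 38. Such a bag $\kappa$ has a known number $N_\kappa$ of derivations, each of the same probability $P_\kappa\ge\mu^{39}$. By separation, the strings with vector $\gamma=\sum_c\kappa_c\gamma_c$ arise only from this bag. If $x$ has multiplicity $m_x$ in $F[\kappa]$, then
$$\Pr(x)=m_xP_\kappa,\qquad\Pr(\gamma)=N_\kappa P_\kappa,\qquad m_x=N_\kappa\frac{\Pr(x)}{\Pr(\gamma)}.$$
Every such $x$ has been observed. Since $m_x\le N_\kappa$, replacing the probabilities by observed frequencies changes the last expression by at most $(1/8+1/8)/(7/8)<1/2$. Rounding gives the exact 38-table, and the learner applies Theorem 1.

**Theorem 2.** *There is a single learner that, given $\mu$ and $\delta$, SF learns all separated probabilistic SECGs whose rule probabilities are at least $\mu$. It uses $\lceil128\mu^{-78}\ln(4/\delta)\rceil$ examples and runs in time polynomial in their total size. The polynomial does not depend on $\mu$, the dimension, the number of contexts or the alphabet.*

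In particular, for fixed $\mu$ this class is PSF learnable. It contains the $(q,1)$-SECGs with rule probabilities at least $\mu$, for all $q$ at once.

### 4.2 Arbitrary grammars with generic probabilities

Without separation, one string may come from many bags. Its probability can still reveal which ones.

Fix $\Gamma$ and rule probabilities such that the numbers $\pi_c$, $c\in\Gamma$, are algebraically independent over $\mathbb Q$. Let $A$ be the set of integer families $(m_\kappa)_{\kappa\in\mathbb N^\Gamma}$ such that $0\le m_\kappa\le N_\kappa$ and the bags with $m_\kappa>0$ form an antichain in the coordinatewise order. This is a closed subset of a product of finite sets, so it is compact. Define
$$\Phi(m)=\pi_0\sum_\kappa m_\kappa\pi^\kappa\qquad(m\in A).$$
The map $\Phi$ is continuous, because $\pi_0\sum_\kappa N_\kappa\pi^\kappa=1$. Antichains in $\mathbb N^\Gamma$ are finite by Dickson's lemma, so each sum is an integer polynomial in the $\pi_c$. By algebraic independence, $\Phi$ is injective.

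Partition $A$ according to the entries with $|\kappa|\le38$. The finitely many classes are compact, and their images under $\Phi$ are disjoint compact sets. Choose a rational $\varepsilon>0$ such that any two images are more than $4\varepsilon$ apart. For each multiple of $\varepsilon$ in $[0,1]$, record the class whose image is within $2\varepsilon$ of it, if there is one. This finite list depends only on $\pi$, and we build it into the learner.

Now let the target be any SECG with these probabilities. For every string $x$, its multiplicities in the multisets $F[\kappa]$ form a member $m$ of $A$, because adding a context makes the yield longer. Moreover, $\Phi(m)=\Pr(x)$.

The learner draws the number of examples in (7), rounds each observed frequency down to a multiple of $\varepsilon$, and looks up its class. This gives the multiplicities of $x$ for all bags of size at most 38. A string that was not observed falls into the class of the zero family, so it does not occur in the table. The learner has thus found the exact 38-table, and applies Theorem 1.

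**Theorem 3.** *Fix $s$ and rule probabilities whose $s$ context probabilities are algebraically independent over $\mathbb Q$, as is the case for Lebesgue-almost every choice. The class of all SECGs with these probabilities, of all dimensions, is PSF learnable. The learner uses $O(\log(2/\delta))$ examples, with a constant that depends only on the probabilities.*

## 5 Discussion

The derivations needed to identify an SECG have bounded length, once their yields are counted and grouped by bag. The proof also shows what these data leave undetermined about the tracks: their conjugation by constants, and the reversal of whole components of the linkage graph. Example 3 shows why it matters that the examples are random. The strings with short derivations need not determine the language, while their frequencies in that example do.

We have not tried to optimize the constants, and the exponent in Theorem 2 is too large for practical use. The least possible constant in Theorem 1 lies between 4 and 38. The output grammar has polynomial size, but its dimension may exceed that of the target.

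Theorem 1 is unconditional, whereas each learner needs an assumption to recover the bags. Theorem 2 assumes separation. Theorem 3 assumes fixed generic probabilities, and its proof gives no estimate of the constant. We leave open whether all SECGs of unbounded dimension are PSF learnable when only a fixed lower bound on the rule probabilities is known.
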